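\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bp}{{\bf p}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\liso}{\ell^{\rm iso}}
\newcommand{\lmix}{\ell^{\rm mix}}
\newcommand{\wbox}{\hfill$\square$}

\begin{document}

\title{Asymptotically Uniformly Most Powerful Scores for Sparse Signal and Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scan for change-points in $N$ data streams combines $N$ p-values in every window, at a very small significance level $\alpha$.
A combination rule is usually called optimal if it reaches the detection boundary of a parametric model.
We ask instead for one rule whose power is within $o(1)$ of that of the Neyman-Pearson test of every alternative, at the same level, and we determine exactly when such a rule exists.
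Consider all decreasing p-value densities under which a fixed fraction of the hypotheses are null and no single p-value is decisive.
The rule exists if and only if $\log(1/\alpha)/(\log N)^4 \to \infty$, and it is then given by an explicit penalized isotonic likelihood score.
Below this threshold every rule has vanishing power against some alternative that the Neyman-Pearson test detects with probability tending to one.
Additive scores and the unpenalized likelihood ratio fail even above the threshold.
For normal mixtures with an arbitrary mixing distribution the threshold is $\log N (\log\log N)^3$.
Consequently, on normal sequences of length $T=e^{o(N)}$, one algorithm attains the best possible detection power for all distributions of the mean changes if and only if $\log T/[\log N(\log\log N)^3] \to \infty$.
\end{abstract}

\section{Introduction}

Suppose that $N$ data streams of length $T$ are scanned for change-points, each of which may affect only a few streams.
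In every window each stream supplies a p-value, and the $N$ p-values have to be turned into one decision.
Because there are many windows, the decision is taken at a significance level $\alpha$ of about $1/T$.
If the distribution of the p-values at a change-point were known, the Neyman-Pearson lemma would tell us how to combine them.
Our question is how much power is lost by not knowing it.

Most answers so far are stated in terms of detection boundaries.
Ingster \cite{Ing97} found the boundary for sparse normal mixtures, Donoho and Jin \cite{DJ04} showed that higher criticism reaches it, and Cai and Wu \cite{CW14} treated general mixtures.
Boundaries for multiple streams appear in Chan and Walther \cite{CW15}, Chan \cite{Cha17} and Gong, Kipnis and Xie \cite{GKX24}.
Minimax rates for sparse change-points are given by Liu, Gao and Samworth \cite{LGS21} and Pilliat, Carpentier and Verzelen \cite{PCV23}.

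Our starting point is the paper of Hu, Huang, Chen and Chan \cite{HHCC}, who asked for the most efficient way to pool evidence over the streams.
Their sparse likelihood score is the Neyman-Pearson statistic of a single, barely detectable, decreasing p-value density.
They proved that it reaches the normal and Poisson change-point boundaries, with the correct constants, when $\log T \sim N^{\zeta}$ for some $0<\zeta<1$.
This suggests that at such small levels one score might behave like the Neyman-Pearson statistic of all alternatives at once.
A boundary result is too coarse to decide this.
For example, Ditzhaus and Janssen \cite{DJ18} showed that higher criticism can be powerless on the boundary, where the likelihood ratio test is not.

For fixed $N$ and $\alpha$ there is no best way to combine p-values; see Birnbaum \cite{Bir54} and Heard and Rubin-Delanchy \cite{HR18}.
Small levels are known to help.
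Likelihood ratio tests, and Fisher's method for a fixed number of p-values, have optimal large deviation exponents (Bahadur \cite{Bah67}, Littell and Folks \cite{LF73}).
Closer to our question, the largest power loss of the likelihood ratio test, called its shortcoming, vanishes as $\alpha \to 0$ in many finite-dimensional problems (Oosterhoff \cite{Oos69}, Kallenberg \cite{Kal78}).
Inglot, Kallenberg and Ledwina \cite{IKL00} studied the shortcoming of goodness-of-fit tests along given sequences of alternatives.
These results do not give uniformity over a nonparametric class of sparse alternatives.

Woodroofe and Sun \cite{WS99} studied penalized likelihood ratio tests against monotone densities.
Wei, Wainwright and Guntuboyina \cite{WWG19} found the minimax testing radius of the Gaussian monotone cone, and Hore, Wang and Ramdas \cite{HWR26} bounded the regret of learning a decreasing density from a stream of p-values.
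Jiang and Zhang \cite{JZ16} studied the generalized likelihood ratio test for normal mixtures.
The guarantees in these papers concern null distributions, separation rates and regret, rather than attainment of the Neyman-Pearson power.

We show that the loss of power obeys a zero-one law.
Over decreasing densities, the smallest achievable shortcoming tends to 0 when $\log(1/\alpha)$ is of larger order than $(\log N)^4$, and to 1 when it is of smaller order.
Over normal mixtures the same holds with threshold $\log N(\log\log N)^3$.
The regime of \cite{HHCC} lies far above both thresholds, so an asymptotically uniformly most powerful score does exist there.
Over decreasing densities it cannot be a sum of transformed p-values, and it is not the generalized likelihood ratio either.

The results are asymptotic.
The constants in our scores are conservative, and we make no claim about their performance at moderate $N$.
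At the thresholds themselves we show that the shortcoming stays positive, but we do not identify its limit.

Section 2 defines the scores and states the zero-one laws.
Section 3 turns the scores into a scan for change-points, and Section 4 gives its exact asymptotic power.
The proofs are in the appendices.

\subsection{Notations}

Limits are taken as $N \to \infty$, and $L=\log N$.
The relation $a \lesssim b$ means $a=O(b)$.
The letters $c$ and $C$ stand for positive constants that may change from line to line.
The standard normal density and distribution function are $\phi$ and $\Phi$.
We use $\one$ for an indicator, $\#A$ for the size of a set $A$, $\delta_\mu$ for a point mass at $\mu$ and $\|\cdot\|_q$ for the norm of $L^q(0,1)$.
``Decreasing'' means non-increasing.

\section{Sparse mixture detection}

Let $\bp=(p^1,\ldots,p^N)$ be i.i.d.\ p-values.
They are Uniform(0,1) under $P_0$ and have density $f$ under $P_f$.
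Let
$$\Lambda_f=\sum_{n=1}^N \log f(p^n).$$
Throughout this section $\alpha=\alpha_N \to 0$ and
$$x=\log(1/\alpha).$$
Let $\beta_\alpha(f)$ be the power of the most powerful level $\alpha$ test of $P_0$ against $P_f$.
The shortcoming of a test $\psi$ over a class $\cF$, and the smallest achievable shortcoming, are
$$R(\psi,\cF)=\sup_{f \in \cF}[\beta_\alpha(f)-E_f\psi], \qquad R^*(\cF)=\inf_{\psi: E_0\psi \leq \alpha}R(\psi,\cF).$$
The infimum is over all tests, including randomized ones.
Level $\alpha$ tests with $R(\psi,\cF) \to 0$ are asymptotically uniformly most powerful over $\cF$.

\subsection{Isotonic likelihood}

Let $M=N+1$ and $H=\sum_{k=1}^M k^{-1}$.
Sort the p-values, set $p^{(0)}=0$ and $p^{(M)}=1$, and let $d_i=M(p^{(i)}-p^{(i-1)})$.
For $r \geq 4$ define
\begin{equation} \label{Sr}
S_r=\max_{\theta_1 \geq \cdots \geq \theta_M>0}\ \sum_{i=1}^M\Big[\log\theta_i-(\theta_i-1)d_i-2\log\Big(1+\tfrac{(\log\theta_i)^2}{r^2}\Big)\Big].
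\end{equation}
The isotonic likelihood score is
\begin{equation} \label{iso}
\liso(\bp)=\max_{r=4,8,16,\ldots}(S_r-3rH).
\end{equation}

The score has no tuning parameters and does not depend on $\alpha$.
To compute $S_r$, replace $(d_i)$ by its non-decreasing isotonic regression and maximize each term of (\ref{Sr}) separately.
Lemma \ref{lem1} in Appendix A gives $E_0\exp(\liso) \leq \sum_r e^{-rH} \leq 1$, so that
\begin{equation} \label{level}
P_0(\liso \geq y) \leq e^{-y} \mbox{ for all } y \mbox{ and } N.
\end{equation}
The sparse likelihood score of \cite{HHCC} obeys the same bound.
Since $\liso$ is decreasing in each p-value, (\ref{level}) also holds for independent conservative p-values.

The form of the penalty explains the exponent 4.
Suppose that $\Lambda_f$ fluctuates on a scale $t$ under $P_f$.
Taking $\theta_i=f(p^{(i)})$ shows that $\liso$ falls short of $\Lambda_f$ by about $t^2/r^2+rL$, which for the best $r$ is of order $(tL)^{2/3}$.
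This has no effect on power if it is $o(t)$, that is if $t/L^2 \to \infty$.
For alternatives that are just detectable at level $e^{-x}$, the scale $t$ is at least of order $\sqrt{x}$.

\subsection{Optimal detection}

Fix $0<\pi_0<1$ and any sequence $\eta=\eta_N \to 0$ with $\eta x \geq 1$.
Let $\cF_N$ be the class of decreasing densities $f$ on $(0,1)$ with
\begin{equation} \label{class}
f \geq \pi_0 \quad \mbox{and} \quad NP_f(\log f(p^1)>\eta x) \leq \eta.
\end{equation}
The first condition says that at least a fraction $\pi_0$ of the hypotheses are null.
The second says that no single p-value supplies a fixed fraction of the evidence needed for rejection.
It holds for instance when $f \leq \alpha^{-\eta}$.
The signals may otherwise be sparse or dense, and of any mixture of strengths.

\begin{thm} \label{thm1}
{\rm (a)} If $x=O(L^4)$, then $\liminf R^*(\cF_N)>0$. If $x=o(L^4)$, then $R^*(\cF_N) \to 1$.

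{\rm (b)} If $x/L^4 \to \infty$, then the test $\psi=\one\{\liso \geq x\}$ has level $\alpha$ and $R(\psi,\cF_N) \to 0$.
\end{thm}

The second condition in (\ref{class}) cannot be dropped.
Consider $f=1-N^{-1}+(Nt)^{-1}\one\{p \leq t\}$, first with $Nt=\alpha$ and then with $Nt=\sqrt{2\alpha}$.
To match the Neyman-Pearson power against both, a test must reject on almost all of two events: that exactly one p-value is below $\alpha/N$, and that exactly two are below $\sqrt{2\alpha}/N$.
These events are nearly disjoint, and each has null probability $[1+o(1)]\alpha$.

Theorem \ref{thm2} shows that two natural candidates lack the property in Theorem \ref{thm1}(b).
Part (a) covers Fisher's method, sums of thresholded scores and the sparse likelihood score.
Each of them misses an alternative that $\liso$ detects even at level $\alpha^{c\log N}$.

\begin{thm} \label{thm2}
Assume that $x/L^4 \to \infty$ and $x \leq N^{\zeta}$ for some $0<\zeta<1$.

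{\rm (a)} Consider level $\alpha$ tests $\one\{\sum_n \ell(p^n) \geq y\}$, where the real-valued function $\ell$ and the critical value $y$ may depend on $N$ and $\alpha$.
There are $f \in \cF_N$ against which their power tends to $0$, although $P_f(\liso \geq \frac{1-\zeta}{100}xL) \to 1$.

{\rm (b)} Let $\widehat\Lambda=\sup_f\Lambda_f$, the supremum being over all decreasing densities.
The level $\alpha$ test $\psi$ that rejects for large $\widehat\Lambda$ has $\liminf R(\psi,\cF_N) \geq 0.09$.
\end{thm}

\subsection{Normal model}

Let $Z^n=\mu^n+W^n$, where the $W^n$ are standard normal, the $\mu^n$ have distribution $G$, and all are independent.
Let $p^n=2\Phi(-|Z^n|)$.
Only the law of $|\mu^n|$ affects $\bp$, so we take $G$ symmetric about 0.
Then $Z^n$ has density $\phi_G(z)=\int\phi(z-\mu)G(d\mu)$, and $p^n$ has the decreasing density
$$f_G(p)=\frac{\phi_G(z)}{\phi(z)}=\int\cosh(\mu z)e^{-\mu^2/2}G(d\mu), \qquad p=2\Phi(-|z|).$$
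We write $P_G$ and $\Lambda_G$ for $P_{f_G}$ and $\Lambda_{f_G}$.
Let $\cN$ be the class of all $f_G$.
There is no restriction on the sparsity, size or tails of the means.

For this class we use an average of likelihood ratios, as in Walther \cite{Wal13}, but over a net of mixing distributions.
Let
$$A=\max(x^{2/5},3\sqrt{L}), \quad w(z)=\max(1,\sqrt{N}e^{-z^2/4}), \quad D(G)=\int(\sqrt{\phi_G}-\sqrt{\phi})^2.$$
Let $\cK$ be the set of symmetric $G$ on $[-A,A]$ with $ND(G) \leq 5x$.
Let $\cG$ be a smallest subset of $\cK$ that contains $\delta_0$ and has, for each $G \in \cK$, a member $G'$ with
\begin{equation} \label{net}
N|\phi_G(z)-\phi_{G'}(z)| \leq x^{-2}w(z) \mbox{ for all } z.
\end{equation}
With $Q$ the standard Cauchy distribution, define
\begin{equation} \label{mix}
\lmix(\bp)=\log\Big(\frac{1}{\#\cG}\sum_{G \in \cG}\prod_{n=1}^N\big[(1-\tfrac1N)f_G(p^n)+\tfrac1Nf_Q(p^n)\big]\Big).
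\end{equation}
This score is decreasing in each p-value and satisfies $E_0\exp(\lmix)=1$.

\begin{thm} \label{thm3}
Assume that $x=o(N)$.

{\rm (a)} If $x=O(L(\log L)^3)$, then $\liminf R^*(\cN)>0$. If $x=o(L(\log L)^3)$, then $R^*(\cN) \to 1$.

{\rm (b)} If $x/[L(\log L)^3] \to \infty$, then the test $\psi=\one\{\lmix \geq x\}$ has level $\alpha$ and $R(\psi,\cN) \to 0$.
\end{thm}

\section{Change-point detection}

Let $X^n_t$, for $1 \leq n \leq N$ and $1 \leq t \leq T$, be independent ${\rm N}(\mu^n_t,1)$ given the means.
For a window with center $t$ and half-length $g$, let $\bp_{tg}$ have entries $2\Phi(-|Z^n_{tg}|)$, where
$$Z^n_{tg}=\frac{1}{\sqrt{2g}}\Big(\sum_{s=t+1}^{t+g}X^n_s-\sum_{s=t-g+1}^{t}X^n_s\Big).$$
As in \cite{HHCC}, we use an approximating set of windows (Walther \cite{Wal10}) and a penalty that depends on the window length (D\"umbgen and Spokoiny \cite{DS01}).
Let $q=\lceil(\log T)^{11}\rceil$.
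For $0 \leq j \leq \log_2T$, let ${\cal A}_j$ consist of the pairs $(t,g)$ of positive multiples of $2^j$ with $g \leq 2^{j+1}q$ and $g \leq t \leq T-g$.
Construct $\lmix$ with $x=\log T$.
The scan declares a change if
\begin{equation} \label{scan}
\lmix(\bp_{tg}) \geq \log(T/g)+24\log\log T \mbox{ for some } (t,g) \in \textstyle\bigcup_j{\cal A}_j.
\end{equation}
Since $\#{\cal A}_j \leq 2qT/2^j$, Markov's inequality bounds the Type I error probability by
\begin{equation} \label{typeI}
\sum_j\frac{2qT}{2^j}\cdot\frac{2^{j+1}q}{T}(\log T)^{-24} \lesssim \frac{1}{\log T}.
\end{equation}

For other data types, which may differ between streams, $\liso$ can replace $\lmix$.
By (\ref{level}), the bound (\ref{typeI}) then holds whenever the p-values within a window are valid and independent.

\section{Optimal detection}

Fix a level $0<\alpha_0<1$ and a constant $0<\vartheta<1$.
Under the null hypothesis each sequence has a constant unknown mean.
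For symmetric $G$ and an integer $h \geq 1$, let $\Omega(G,h)$ be the set of distributions $\Pi$ of the means $(\mu^n_t)$ with the following property.
For some $h \leq \tau \leq T-h$, every mean sequence is constant on $(\tau-h,\tau]$ and on $(\tau,\tau+h]$, and the standardized changes
$$\sqrt{h/2}\,(\mu^n_{\tau+1}-\mu^n_\tau), \quad 1 \leq n \leq N,$$
are i.i.d.\ with distribution $G$.
The baselines, and any other change-points, are arbitrary.

The guaranteed power of a test $\psi$ is $\beta(\psi;G,h)=\inf_{\Pi \in \Omega(G,h)}E_\Pi\psi$.
An oracle who knows $G$ and $h$ achieves $\beta^*(G,h)=\sup_\psi\beta(\psi;G,h)$, where $\psi$ ranges over all level $\alpha_0$ tests based on the full data.
With $\psi$ ranging over the same tests, let
$$R^{\rm cp}=\inf_\psi\ \sup_{G,\ h \leq T^{\vartheta}}[\beta^*(G,h)-\beta(\psi;G,h)].$$
Finally let $\pi(G,h)=P_G(\Lambda_G \geq \log(T/h))$.

\begin{thm} \label{thm4}
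Assume that $T \to \infty$ and $\log T=o(N)$.

{\rm (a)} If $\log T=O(L(\log L)^3)$, then $\liminf R^{\rm cp}>0$. If $\log T=o(L(\log L)^3)$, then $R^{\rm cp} \to 1-\alpha_0$.

{\rm (b)} If $\log T/[L(\log L)^3] \to \infty$, then $R^{\rm cp} \to 0$.
More precisely, uniformly over all symmetric $G$ and $h \leq T^{\vartheta}$,
$$\beta^*(G,h)=\alpha_0+(1-\alpha_0)\pi(G,h)+o(1),$$
and the scan {\rm (\ref{scan})} has guaranteed power at least $\pi(G,h)-o(1)$.
\end{thm}

The scan has vanishing Type I error probability.
It attains $\beta^*(G,h)-o(1)$ once the unused level is spent on an independent randomized rejection.

To compare with \cite{HHCC}, take $\log T \sim N^{\zeta}$, and let $G$ put total mass $V/N$ on $\pm\Delta\sqrt{h/2}$ and the rest on 0.
This is their normal model with a random set of affected sequences.
Their Theorems 2 and 3 locate, within a factor $1\pm\epsilon$ and for two ranges of $V$, the value of $h$ at which consistent detection becomes possible.
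Theorem \ref{thm4} gives the optimal power throughout the transition, for all $V$ and for unequal changes, and one algorithm attains it.

\appendix

\section{Proof of Theorem \ref{thm1}}

Lemma \ref{lem1} controls the score under the null, and Lemma \ref{lem2} shows that $\Lambda_f$ is spread out under the alternative.
Lemma \ref{lem3} is a packing argument of the kind used in channel coding, and gives the impossibility parts of Theorems \ref{thm1}, \ref{thm3} and \ref{thm4}.
The lemmas are proved after the theorem.
Let $\gamma(v)=e^{-v}-1+v$.

\begin{lem} \label{lem1}
For $r \geq 4$, $E_0\exp(S_r) \leq \exp(2rH)$.
\end{lem}

\begin{lem} \label{lem2}
Let $f \geq \pi_0$ be a decreasing density, $Y=\log f(p^1)$ and $I(t)=NE_f\min(Y^2/t^2,1)$.
For $t \geq 1$ and all $y$,
$$P_f(y \leq \Lambda_f \leq y+t) \leq CI(t)^{-1/2},$$
where $C$ depends only on $\pi_0$.
\end{lem}

\begin{lem} \label{lem3}
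Let $x \to \infty$ with $x \leq L^5$.
Let $e_1,\ldots,e_k$ be functions on $(0,1)$, depending on $N$, with
$$\textstyle\int e_j=0, \quad e_j \geq -2, \quad \|e_j\|_2 \geq \frac12, \quad \|e_j\|_3 \leq N^{1/8},$$
whose Gram matrix has all eigenvalues in $[\lambda,\kappa\lambda]$.
Suppose that $\varrho:=x/(\kappa k) \geq 5^{16}$ and $B:=\frac k8\log\varrho \gtrsim \sqrt{x}$.
Then for large $N$ there are densities $f_1,\ldots,f_J$ of the form $1+N^{-1/2}\sum_ja_je_j$, with $a_j \geq 0$ and $\sum_ja_j \leq 4x$, such that for every $u=o(\sqrt{x})$,
\begin{equation} \label{gap}
\min_iP_{f_i}(\Lambda_{f_i} \geq x+u)-\bar P(\bar\Lambda \geq x-u) \geq 2\Phi\Big(\frac{B}{4\sqrt{x}}\Big)-1-o(1).
\end{equation}
Here $\bar P=J^{-1}\sum_iP_{f_i}$ and $\bar\Lambda=\log(d\bar P/dP_0)$.
\end{lem}

We also use the following fact.
If $\Lambda=\log(dP/dP_0)$ and $E_0\psi \leq e^{-x}$, then
\begin{equation} \label{NP}
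E_P\psi \leq P(\Lambda \geq x-u)+e^{-u}.
\end{equation}
In the other direction, the test $\one\{\Lambda \geq x\}$ has level $e^{-x}$.

\medskip
{\sc Proof of Theorem} \ref{thm1}(a).
For $s>0$ define $t_j$ by $t_j/(1-t_j)=e^{-js}$, and let
\begin{equation} \label{steps}
e_j(p)=\frac{\one\{p \leq t_j\}-t_j}{\sqrt{t_j(1-t_j)}}.
\end{equation}
This function is decreasing, has mean zero and takes the values $e^{js/2}$ and $-e^{-js/2}$.
Moreover $\int e_ie_j=e^{-|i-j|s/2}$.
The eigenvalues of this Toeplitz matrix lie in the range of its symbol, which is $[\tanh\frac s4,\coth\frac s4]$.

Take $k=\lfloor c\min(x,x^{1/3}L^{2/3})\rfloor$ and $s=L/(4k)$, so that $|e_j| \leq N^{1/8}$ for $j \leq k$.
With $\kappa=\coth^2\frac s4 \leq (1+16k/L)^2$,
$$\kappa k \leq 2k+512k^3/L^2 \leq 5^{-16}x$$
if $c$ is small.
Hence
$$B/\sqrt{x} \geq k/\sqrt{x} \gtrsim \min\{\sqrt{x},(L^4/x)^{1/6}\}.$$
This is bounded away from 0 if $x=O(L^4)$, and tends to infinity if $x=o(L^4)$.
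The densities given by Lemma \ref{lem3} are decreasing with $|f_i-1| \leq 4xN^{-3/8} \to 0$, so they belong to $\cF_N$.
Apply (\ref{NP}) to $\bar P$ with $u=x^{1/4}$.
The shortcoming of any level $\alpha$ test is then at least the left side of (\ref{gap}) minus $e^{-u}$.
\wbox

\medskip
{\sc Proof of Theorem} \ref{thm1}(b).
The level follows from (\ref{level}).
Let $u=x^{1/4}$.
By (\ref{NP}) it suffices to show that, uniformly over $\cF_N$,
\begin{equation} \label{goal}
P_f(\Lambda_f \geq x-u,\ \liso<x) \to 0.
\end{equation}

Let $Y_n=\log f(p^n)$.
In (\ref{Sr}) take $\theta_i=f(p^{(i)})$ for $i \leq N$ and $\theta_M=\pi_0$.
Since $f$ is decreasing, $\sum_i\theta_id_i \leq M\int f=\sum_id_i$.
Hence for $r=4,8,16,\ldots$,
\begin{equation} \label{oracle}
\liso \geq \Lambda_f-2\sum_{n=1}^N\log(1+Y_n^2/r^2)-3rH-C,
\end{equation}
where $C$ depends only on $\pi_0$.
Fix $K \geq 4/\pi_0$ and let $t_0=\sqrt{x}/K$.
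For large $N$ we have $Y \geq \log\pi_0>-t_0$.

\medskip
{\bf Case 1}: $I(t_0) \leq K$.
Then $NE_f(Y^2;Y \leq t_0) \leq x/K$ and $NP_f(Y>t_0) \leq K$.
Since $E_f(1-e^{-Y})=0$, we have $E_f(1-e^{-Y};Y \leq t_0) \leq 0$.
Also $\gamma(v) \leq v^2/(2\pi_0)$ for $v \geq \log\pi_0$.
Therefore
$$NE_f(Y;Y \leq t_0) \leq NE_f(\gamma(Y);Y \leq t_0) \leq x/8.$$
By Chebyshev's inequality, the $Y_n$ not exceeding $t_0$ sum to at most $x/4$ with probability tending to 1.
The sum of those in $(t_0,\eta x]$ has mean at most $K\eta x=o(x)$.
With probability at least $1-\eta$ there are no others.
Hence $P_f(\Lambda_f \geq x-u) \to 0$.

\medskip
{\bf Case 2}: $I(t_0)>K$.
The function $I$ is continuous and vanishes at infinity, so $I(t)=K$ for some $t>t_0$.
Note that $t/L^2 \to \infty$, and that $u$ and $\log x$ are $o(t)$.
Let $r$ be the power of 2 with $(t^2/L)^{1/3} \leq r<2(t^2/L)^{1/3}$.
Then $rH$ and $t^2/r^2$ are $O((tL)^{2/3})=o(t)$, and
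$$NE_f[\log(1+Y^2/r^2);Y \leq x] \leq Kt^2/r^2+K\log(1+x^2)=o(t).$$
By (\ref{class}), (\ref{oracle}) and Markov's inequality, $\liso \geq \Lambda_f-t$ with probability tending to 1.
By Lemma \ref{lem2}, the probability in (\ref{goal}) is at most
$$P_f(x-t \leq \Lambda_f \leq x+t)+o(1) \leq CK^{-1/2}+o(1).$$

In both cases the $o(1)$ terms are uniform in $f$.
Letting $K \to \infty$ gives (\ref{goal}).
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem1}.
Let $\xi_1,\ldots,\xi_M$ be i.i.d.\ unit exponentials with average $\bar\xi_M$.
Under $P_0$ we may take $d_i=\xi_i/\bar\xi_M$, and these ratios are independent of $\bar\xi_M$.
Let $S_r(\xi)$ be (\ref{Sr}) with $\xi_i$ in place of $d_i$.
On the event $1-M^{-1} \leq \bar\xi_M \leq 1$ we have $S_r(\xi) \geq S_r-1$.
This event has probability at least $M^Me^{-M}/M! \geq 1/(e\sqrt{M})$, so
\begin{equation} \label{depois}
E_0e^{S_r} \leq e^2\sqrt{M}\,Ee^{S_r(\xi)}.
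\end{equation}

Let $e^{-v_1} \leq \cdots \leq e^{-v_M}$ be the increments of the greatest convex minorant of the partial sums of the $\xi_i$.
Summation by parts gives $\sum_i(\theta_i-1)\xi_i \geq \sum_i(\theta_i-1)e^{-v_i}$ for decreasing $(\theta_i)$.
Writing $\log\theta_i=v_i+a$ and maximizing each term over $a$,
$$S_r(\xi) \leq \sum_{i=1}^M\Big\{\gamma(v_i)-\inf_a\big[\gamma(-a)+2\log(1+(v_i+a)^2/r^2)\big]\Big\}.$$
For $r \geq 4$,
$$\gamma(-a) \geq \frac{a^2}{2+|a|} \geq \min\Big(\frac{a^2}{8},\frac{|a|}{2}\Big) \geq 2\log(1+a^2/r^2).$$
Together with $(1+y^2)^2(1+z^2)^2 \geq 1+(y+z)^2$, this gives
\begin{equation} \label{faces}
S_r(\xi) \leq \sum_{i=1}^M[\gamma(v_i)-\log(1+v_i^2/r^2)].
\end{equation}

We now use the theorem of Sparre Andersen, Spitzer and Goldie, in the form given by Abramson and Pitman \cite[Theorem 1]{AP11}.
The lengths of the faces of the minorant are distributed as the cycle lengths of a uniform permutation of $M$ objects.
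Given the lengths, the unordered faces are independent, and a face of length $k$ has slope distributed as $\bar\xi_k$.
Groeneboom and Pyke \cite{GP83} used this structure to study the Grenander estimator under uniformity.

The density of $-\log\bar\xi_k$ is $c_ke^{-k\gamma(v)}$, where $c_k=k^ke^{-k}/(k-1)! \leq \sqrt{k/(2\pi)}$.
The expected contribution of a face of length $k$ to the exponential of the right side of (\ref{faces}) is therefore
$$c_k\int\frac{dv}{(1+v^2/r^2)^k} \leq c_k\int\frac{dv}{1+kv^2/r^2} \leq r\sqrt{\pi/2} \leq 1.26r.$$
The number of cycles is a sum of independent Bernoulli$(1/k)$ variables, $1 \leq k \leq M$.
Hence $Ee^{S_r(\xi)} \leq e^{1.26rH}$.
The lemma follows from (\ref{depois}) and $2+\frac12\log M \leq 0.74rH$.
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem2}.
Let $\chi(y)=\min(y^2,t^2)$ and let $Y'$ be an independent copy of $Y$.
Esseen's inequality \cite{Ess68} states that a sum of $N$ independent copies of $Y$ falls in a given interval of length $t$ with probability at most $Ct[NE_f\chi(Y-Y')]^{-1/2}$, where $C$ is absolute.
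It remains to show that $E_f\chi(Y) \leq CE_f\chi(Y-Y')$.

Let $m=\log f(\frac12) \in [\log\pi_0,\log2]$.
Each of the events $Y' \geq m$ and $Y' \leq m$ has probability at least $\pi_0/2$.
Hence $E_f\chi(Y-Y') \geq \frac{\pi_0}{2}E_f\chi(Y-m)$.
Since $E_fe^{-Y}=1$ and $e^{m-Y} \leq 2/\pi_0$,
$$\pi_0|m| \leq |e^m-1|=|E_f(e^{m-Y}-1)| \leq \tfrac{2}{\pi_0}E_f\min(|Y-m|,1).$$
As $t \geq 1$, this gives $m^2 \leq 4\pi_0^{-4}E_f\chi(Y-m)$.
Finally $\chi(Y) \leq 2\chi(Y-m)+2m^2$.
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem3}.
Define $a_0$ by $\kappa\lambda ka_0^2=x$.
Take a maximal subset of $(0,a_0]^k$ whose points are at least $\sqrt{k}a_0\varrho^{-1/4}$ apart.
A ball of radius $\sqrt{k}\delta$ in $\mathbb{R}^k$ has volume at most $(5\delta)^k$, so the subset has at least $(\varrho^{1/4}/5)^k \geq e^{3B/2}$ points.
The corresponding functions $g=\sum_ja_je_j$ satisfy $\|g\|_2^2 \leq x$, and $\|g-g'\|_2^2 \geq k\sqrt{\varrho}$ for $g \neq g'$.
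As $B \gtrsim \sqrt{x}$, we can select $J=\lceil e^B\rceil$ of them whose norms differ by at most 1.

Let $y=x+B/2$, and note that $y \leq 2x$.
Rescale each selected function to have squared norm $2y$, and call the results $g_1,\ldots,g_J$.
The identity
$$\|g-g'\|_2^2=(\|g\|_2-\|g'\|_2)^2+\|g\|_2\|g'\|_2\Big\|\frac{g}{\|g\|_2}-\frac{g'}{\|g'\|_2}\Big\|_2^2$$
shows that $\|g_i-g_l\|_2^2 \geq k\sqrt{\varrho}-1 \geq 16\log J$ for $i \neq l$.
Since $\kappa\lambda \geq \frac14$, the coefficients of $g_i$ satisfy $\sum_ja_j \leq (2yk/\lambda)^{1/2} \leq (16\kappa kx)^{1/2} \leq 4x$.
Let $f_i=1+g_i/\sqrt{N}$.
Then $f_i \geq \frac12$ for large $N$, and
$$N\|f_i-1\|_3^3 \leq (4x)^3N^{-1/8} \to 0.$$

Taylor expansions with cubic remainders now give two facts, uniformly in $i$ and $l$.
First, under $P_{f_i}$ the sum $\Lambda_{f_i}$ has mean $y+o(1)$ and variance $2y+o(1)$, and the third absolute moments of its terms add up to $o(1)$.
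It is thus asymptotically normal.
Second, $N\int(\sqrt{f_i}-\sqrt{f_l})^2=\frac14\|g_i-g_l\|_2^2+o(1)$.
Hence
$$E_{f_i}\Big(\sum_{l \neq i}e^{\Lambda_{f_l}-\Lambda_{f_i}}\Big)^{1/2} \leq \sum_{l \neq i}\Big(\int\sqrt{f_if_l}\Big)^N \leq Je^{-2\log J+o(1)} \to 0.$$
It follows that $\bar\Lambda \leq \Lambda_{f_i}-B+1$ with $P_{f_i}$-probability tending to 1.
The two probabilities in (\ref{gap}) are therefore at least $\Phi(B/\sqrt{8y})-o(1)$ and at most $\Phi(-B/\sqrt{8y})+o(1)$ respectively, and $\sqrt{8y} \leq 4\sqrt{x}$.
\wbox

\section{Proof of Theorem \ref{thm2}}

{\sc Proof of Theorem} \ref{thm2}(a).
Let $k=\lfloor(1-\zeta)L/2\rfloor$ and $a^2=xk/12$.
With $e_j$ as in (\ref{steps}) for $s=1$, let $f_j=1+ae_j/\sqrt{N}$ for $1 \leq j \leq k$.
Then $\max_j\sup|f_j-1| \to 0$, so $f_j \in \cF_N$.
Under $P_{f_j}$ we have $\Lambda_{f_j}/a^2 \to \frac12$ and $\sum_nY_n^2/a^2 \to 1$ in probability.
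The claim about $\liso$ follows from (\ref{oracle}) with $r=16$.

Let $\bar f=k^{-1}\sum_jf_j$.
Then $N\|\bar f-1\|_2^2 \leq a^2\coth(\frac14)/k \leq x/2$.
By the Cauchy-Schwarz inequality, the power of the test against $\bar f$ is at most $(\alpha e^{x/2})^{1/2}=e^{-x/4}$.

Let $\delta$ be its smallest power against $f_1,\ldots,f_k$.
Form a $k \times N$ array of independent p-values, with row $j$ drawn from $f_j$.
With probability at least $\delta^k$ all rows have total score at least $y$.
Now permute each column uniformly and independently.
The sum of all scores is unchanged, so on that event some new row has total score at least $y$.
Each new row is an i.i.d.\ sample from $\bar f$.
Hence $\delta^k \leq ke^{-x/4}$, and $\delta \to 0$ because $x/k \to \infty$.
\wbox

\medskip
{\sc Proof of Theorem} \ref{thm2}(b).
Let $y=x+\sqrt{x}/3$ and $k=\lfloor\sqrt{y}/e\rfloor$.
The density $1-\frac kN+\sum_{i \leq k}\one\{p \leq p^{(i)}\}/(Np^{(i)})$ is decreasing, so
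$$\widehat\Lambda \geq -\sum_{i \leq k}\log(Np^{(i)})-k.$$
With $P_0$-probability at least $k^{-k}/e$, exactly $k$ p-values are below $1/N$.
Given this, $-\sum_{i \leq k}\log(Np^{(i)})$ is Gamma$(k,1)$.
Hence for large $N$,
$$P_0(\widehat\Lambda \geq y) \geq \frac{k^{-k}}{e}\,e^{-y-k}\frac{y^{k-1}}{(k-1)!} \geq \frac{e^{-y+k-3}}{k}>\alpha,$$
and the test can reject only when $\widehat\Lambda \geq y$.

Next we show that $E_0\widehat\Lambda \lesssim L$.
Let $S_\infty$ be (\ref{Sr}) without the penalty.
Taking $\theta_i=f(p^{(i)})+M^{-1}$ for $i \leq N$ and $\theta_M=M^{-1}$ gives $\widehat\Lambda \leq S_\infty+\log M+1$.
In the notation of the proof of Lemma \ref{lem1}, $S_\infty(\xi)=S_\infty+M\gamma(-\log\bar\xi_M) \geq S_\infty$.
The expected number of faces of length $j$ is $1/j$, so
$$ES_\infty(\xi)=E\sum_{i}\gamma(v_i)=\sum_{j=1}^ME(-\log\bar\xi_j) \leq H.$$

Now let $f$ equal $1+\delta$ on $(0,\frac12]$ and $1-\delta$ on $(\frac12,1)$, with $\delta \to 0$ chosen so that $E_f\Lambda_f=x+\sqrt{x}/6$.
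Then $f \in \cF_N$, and $\Lambda_f$ is asymptotically normal with variance $[2+o(1)]x$.
Maximize the likelihood separately over the mass of $(0,\frac12]$ and the shape of the density on each half.
This bounds $\widehat\Lambda-\Lambda_f$ by a binomial log likelihood ratio, which is $O_p(1)$, plus two statistics $\widehat\Lambda$ computed from uniform samples of size at most $N$.
Hence $\widehat\Lambda-\Lambda_f=O_p(L)=o_p(\sqrt{x})$.
With $z=1/(6\sqrt{2})$ we get $E_f\psi \leq \Phi(-z)+o(1)$ and $\beta_\alpha(f) \geq \Phi(z)-o(1)$.
Finally $2\Phi(z)-1>0.09$.
\wbox

\section{Proof of Theorem \ref{thm3}}

{\sc Proof of Theorem} \ref{thm3}(a).
Let $s=2\pi/\sqrt{\log x}$ and $k=\lfloor\min(\sqrt{L}/(8s),x^{3/4})\rfloor$.
For $1 \leq j \leq k$ let $\mu_j=\sqrt{L}/8+js \leq \sqrt{L}/4$ and
$$e_j(p)=\sqrt{2}e^{-\mu_j^2/2}[\cosh(\mu_jz)e^{-\mu_j^2/2}-1], \qquad p=2\Phi(-|z|).$$
Then $\int e_j=0$, $e_j \geq -2$, $\|e_j\|_3 \leq 3e^{\mu_j^2/2} \leq 3N^{1/32}$ and
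$$\int e_ie_j=2e^{-(\mu_i^2+\mu_j^2)/2}[\cosh(\mu_i\mu_j)-1]=e^{-(i-j)^2s^2/2}+O(N^{-1/64}).$$
By Poisson summation, the Toeplitz matrix on the right has symbol
$$\frac{\sqrt{2\pi}}{s}\sum_{l \in \mathbb{Z}}e^{-(\omega+2\pi l)^2/(2s^2)}, \qquad |\omega| \leq \pi.$$
The symbol is at least $x^{-1/8}\sqrt{2\pi}/s$ and at most $\sum_{l}e^{-l^2s^2/2} \leq 1+\sqrt{2\pi}/s$.
The remainder has operator norm $O(kN^{-1/64})=o(x^{-1/8})$.
We can therefore take $\kappa=3x^{1/8}$ in Lemma \ref{lem3}.
Then $\varrho \geq x^{1/8}/3$ and
$$B/\sqrt{x} \gtrsim \min\{[L(\log x)^3/x]^{1/2},x^{1/4}\}.$$
This is bounded away from 0 if $x=O(L(\log L)^3)$, and tends to infinity if $x=o(L(\log L)^3)$.
Each density given by the lemma equals $f_G$, where $G$ puts total mass $a_j\sqrt{2/N}e^{-\mu_j^2/2}$ on $\pm\mu_j$ and the rest on 0.
We conclude as in Theorem \ref{thm1}(a).
\wbox

\medskip
For the rest of this appendix assume that $x/[L(\log L)^3] \to \infty$ and $x=o(N)$.
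We first record two tools.

Gozlan, Madiman, Roberto and Samson \cite{GMRS} proved the following.
If $W$ is a standard normal vector and $F$ is convex with $Ee^{F(W)}=1$, then $P(F(W) \geq t) \leq \Phi(-\sqrt{2t})$ for $t>0$.
Since $\Lambda_G$ is a convex function of $(Z^1,\ldots,Z^N)$, it follows that for every $G$ and $t>0$,
\begin{equation} \label{anti}
P_G(t \leq \Lambda_G \leq t+1) \leq e^{t+1}\Phi(-\sqrt{2t}) \leq t^{-1/2}.
\end{equation}

Next let $U(z)=z^2/2+\log w(z)=\max(z^2/2,z^2/4+L/2)$ and $U^*(\mu)=\max_z[\mu z-U(z)]$.
For $\mu \geq 0$ the maximizer is $z_\mu=\min\{2\mu,\max(\mu,\sqrt{2L})\}$, and $z_{-\mu}=-z_\mu$.
Write
$$\frac{N\phi(z-\mu)}{w(z)}=b(\mu)\Gamma(\mu,z), \qquad \Gamma(\mu,z)=e^{\mu z-U(z)-U^*(\mu)}.$$
Thus $b(\mu)$ is the maximum of the left side over $z$.
We have $b(\mu) \geq b(0)=\sqrt{N/(2\pi)}$, with $b(\mu)=b(0)e^{\mu^2/2}$ for $|\mu| \leq 1$.
Because $U(z)-z^2/4$ is convex,
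\begin{equation} \label{kernel}
\Gamma(\mu,z) \leq e^{-(z-z_\mu)^2/4}.
\end{equation}

Let $G_\sigma$ be the law of $\sigma\mu$ for $\mu \sim G$.
The factor $\sigma$ is needed only in Appendix D.

\begin{lem} \label{lem4}
Uniformly over symmetric $G$ on $[-x,x]$ with $ND(G) \leq 5x$, the following hold for large $N$.

{\rm (a)} $\phi_G \geq \phi/2$.

{\rm (b)} $\int\min(\mu^2,1)b(\mu)G(d\mu) \leq x^5$.

{\rm (c)} For $1-x^{-10} \leq \sigma \leq 1$, the total variation distance between $P_G$ and $P_{G_\sigma}$ is $o(1)$.
\end{lem}

\begin{lem} \label{lem5}
$\log\#\cG \lesssim A(\log x)^{3/2}=o(\sqrt{x})$.
\end{lem}

\begin{lem} \label{lem6}
For any sequences of symmetric $G$, $\sigma \in [1-x^{-10},1]$, $x \lesssim y \leq x$ and $0 \leq u=o(\sqrt{x})$,
$$P_{G_\sigma}(\lmix \geq y+u) \geq P_G(\Lambda_G \geq y-u)-o(1).$$
\end{lem}

{\sc Proof of Theorem} \ref{thm3}(b).
The level follows from Markov's inequality.
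For the power, combine (\ref{NP}) with Lemma \ref{lem6} for $\sigma=1$, $y=x$ and $u=x^{1/4}$.
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem4}.
(a) Since $D(G) \to 0$, the integral $\sqrt{2}\int e^{-z^2/2}\phi_G(z)dz=\int e^{-\mu^2/4}G(d\mu)$ tends to 1.
Hence $\phi_G/\phi \geq \int e^{-\mu^2/2}G(d\mu) \to 1$.

(b) Let $1 \leq z \leq 3x$, $a=NP_G(|Z^1| \geq z)$ and $a_0=NP_0(|Z^1| \geq z) \leq w(z)^2$.
Since $(\sqrt{a}-\sqrt{a_0})^2 \leq ND(G) \leq 5x$, we have $a-a_0 \leq 10xw(z)$.
On the other hand,
$$a-a_0=N\int\!\!\int_0^{|\mu|}\phi(z-s)(1-e^{-2sz})\,ds\,G(d\mu).$$
Restricting $s$ to within $\min(|\mu|,1)/(2x)$ of $|\mu|$ bounds the inner integral below by $cx^{-1}\min(\mu^2,1)\phi(z-|\mu|)$.
Therefore
$$\int\min(\mu^2,1)b(\mu)\Gamma(|\mu|,z)G(d\mu) \leq Cx^2.$$
Integrate this over $z \in [1,3x]$.
The result is a bound $Cx^4$ in (b), provided that $\int_1^{3x}\Gamma(\mu,z)dz \geq c/x$ for $0 \leq \mu \leq x$.
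For $\mu \geq \frac12$ this holds because $z_\mu \in [1,2x]$, $\Gamma(\mu,z_\mu)=1$ and $\log\Gamma(\mu,\cdot)$ is $3x$-Lipschitz on $[1,3x]$.
For $\mu<\frac12$ it holds because $\Gamma(\mu,z)=e^{-(z-2\mu)^2/4}$ on $[1,2]$.

(c) For $|z| \leq 2x$ and $|\mu| \leq x$, replacing $\mu$ by $\sigma\mu$ changes $\log[\cosh(\mu z)e^{-\mu^2/2}]$ by at most $5x^2(1-\sigma)\min(\mu^2,1)$.
By (b), $N|\phi_G-\phi_{G_\sigma}| \leq x^{-2}w$ on $[-2x,2x]$.
The function $N(\sqrt{\phi_G}-\sqrt{\phi_{G_\sigma}})^2$ is then at most $x^{-2}$ where $w=1$, and by (a) at most $Cx^{-4}$ where $w>1$.
Its integral over $|z|>2x$ is at most $4N\Phi(-x)$.
Its integral over $\mathbb{R}$ therefore tends to 0, which implies (c).
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem5}.
We use local polynomial approximation, as in Ghosal and van der Vaart \cite{GV01} and Zhang \cite{Zha09}.
The weight $w$ allows the accuracy to be polynomial in $x$ rather than in $N$.

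Let $G \in \cK$ and $\mu_0=x^{-5}$.
Form $\widetilde G$ by moving the mass of $G$ in $(-\mu_0,\mu_0)$ to $\{0,\pm\mu_0\}$, preserving symmetry and the second moment.
The moments of $G$ and $\widetilde G$ agree up to order 3, and $|\phi^{(4)}(z-s)| \leq Ce^{-z^2/4} \leq Cw(z)/\sqrt{N}$ for $|s| \leq 1$.
By Lemma \ref{lem4}(b),
$$N|\phi_G-\phi_{\widetilde G}|/w \leq C\mu_0^2x^5=Cx^{-5}, \qquad \int_{\mu \neq 0}b\,d\widetilde G \leq 2x^{15}.$$
Since $b(0) \leq b(\mu)$, it follows that
$$N(\phi_{\widetilde G}-\phi)/w=\int_{\mu \neq 0}[b(\mu)\Gamma(\mu,\cdot)-b(0)\Gamma(0,\cdot)]\,\widetilde G(d\mu)=\int\Gamma(\mu,\cdot)\,\nu(d\mu)$$
for a signed measure $\nu$ on $[-A,A]$ of total variation at most $x^{16}$.

Let $\rho=\sqrt{\log x}$, and cover $[-A,A]$ by $O(A/\rho)$ intervals $[m-\rho,m+\rho]$.
For $\mu$ in such an interval,
$$\Gamma(\mu,z)=\Gamma(\mu,z_m)\,\Gamma(m,z)\,e^{(\mu-m)(z-z_m)}.$$
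Replace the exponential by the first $l=\lceil45\log x\rceil$ terms of its series.
With $v=|z-z_m|$, (\ref{kernel}) bounds the error by
$$e^{-v^2/4}\frac{(\rho v)^l}{l!}e^{\rho v} \leq 2^{-l}e^{3\rho v-v^2/4} \leq 2^{-l}x^9 \leq x^{-22}.$$
Hence $N(\phi_G-\phi)/w$ is within $x^{-3}$, in supremum norm, of the linear span of the bounded functions $\Gamma(m,z)(z-z_m)^i$, $0 \leq i<l$.
This span has dimension $n \lesssim A\sqrt{\log x}$, and the approximating element has norm at most $2x^{16}$.

The ball of that radius is covered by $(1+4x^{19})^n$ balls of radius $x^{-3}$.
Two members of $\cK$ assigned to the same small ball satisfy (\ref{net}).
Thus $\log\#\cG \lesssim A(\log x)^{3/2}$.
This is $o(\sqrt{x})$ because $x/[L(\log L)^3] \to \infty$ implies $x/[L(\log x)^3] \to \infty$.
\wbox

\medskip
{\sc Proof of Lemma} \ref{lem6}.
We may assume that $u \to \infty$.
Since $\phi_Q(z) \geq c/(1+z^2)$, we have $\phi_Q(z)/[N\phi(z)] \geq e^{z^2/4}$ for $|z| \geq A$.
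The term of $\delta_0$ in (\ref{mix}) therefore gives
\begin{equation} \label{far}
\lmix \geq \tfrac14\sum_{n:|Z^n| \geq A}(Z^n)^2-2-\log\#\cG.
\end{equation}
We make three reductions.

First, we may assume that $G$ is supported on $[-x,x]$.
If some $|\mu^n|>x$, then by (\ref{far}), $\lmix \geq 2x$ with conditional probability tending to 1, also when the means are multiplied by $\sigma$.
Otherwise the means are i.i.d.\ from the conditional law $G^\circ$ of $G$ on $[-x,x]$, and $P_{G^\circ}(\Lambda_G>\Lambda_{G^\circ}+u) \leq e^{-u}$.
So the lemma for $(G^\circ,2u)$ implies it for $(G,u)$.

Second, we may assume that $ND(G) \leq 4x$.
If not, choose $s<1$ such that $G^\circ=(1-s)\delta_0+sG$ has $ND(G^\circ)=4x$.
Then
$$P_{G^\circ}(\Lambda_{G^\circ}<x) \leq e^{x/2}[1-D(G^\circ)/2]^N \to 0,$$
so the lemma for $G^\circ$ gives $P_{G^\circ_\sigma}(\lmix \geq y+u) \to 1$.
The same holds under $G_\sigma$, because $\lmix$ increases with each $|Z^n|$ and these are stochastically larger.
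By Lemma \ref{lem4}(c) we may now also take $\sigma=1$.

Third, we may assume that $V:=NG(|\mu|>A) \leq x^{3/10}$.
Otherwise at least $x^{3/10}/4$ of the $|Z^n|$ exceed $A$ with probability tending to 1, and (\ref{far}) gives $\lmix \geq 2x$.

Write $G=(1-\frac VN)G^{(1)}+\frac VNG^{(2)}$, where $G^{(1)}$ is $G$ conditioned on $[-A,A]$.
Then $\sqrt{ND(G^{(1)})} \leq \sqrt{4x}+\sqrt{2V}$, so $G^{(1)} \in \cK$.
Let $G' \in \cG$ approximate $G^{(1)}$ as in (\ref{net}), and let $f'=(1-\frac1N)f_{G'}+\frac1Nf_Q$.
We bound $E_G(\Lambda_G-\Lambda_{f'})$.

The function $K(a,b)=a\log(a/b)-a+b$ is convex and homogeneous, hence subadditive, and $K(a,b) \leq (a-b)^2/b$.
Thus $E_G(\Lambda_G-\Lambda_{f'}) \leq N\int K(a_1,b_1)+N\int K(a_2,b_2)$, where
$$a_1=(1-\tfrac VN)\phi_{G^{(1)}}, \quad b_1=(1-\tfrac1N)\phi_{G'}+\tfrac{1}{2N}\phi_Q, \quad a_2=\tfrac VN\phi_{G^{(2)}}, \quad b_2=\tfrac{1}{2N}\phi_Q.$$
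We have $a_2/b_2 \leq Cx(1+z^2)$, and $G^{(2)}$ is supported on $[-x,x]$.
Hence $N\int K(a_2,b_2) \lesssim 1+V\log x$.
Next,
$$a_1-b_1=(1-\tfrac VN)(\phi_{G^{(1)}}-\phi_{G'})+\tfrac{1-V}{N}\phi_{G'}-\tfrac{1}{2N}\phi_Q,$$
and $Nb_1 \geq cw^2/(1+z^2)$ by Lemma \ref{lem4}(a).
Using (\ref{net}) for $|z| \leq 2x$,
$$N\int K(a_1,b_1) \lesssim \int_{|z| \leq 2x}\frac{1+z^2}{x^4}dz+N^2\int_{|z|>2x}(1+z^2)\phi(|z|-x)^2dz+\frac{(1-V)^2}{N}+1,$$
and the right side is bounded.

Hence $E_G(\Lambda_G-\Lambda_{f'})=o(\sqrt{x})$.
The negative part of $\Lambda_G-\Lambda_{f'}$ has mean at most $E_Ge^{\Lambda_{f'}-\Lambda_G}=1$, so its positive part also has mean $o(\sqrt{x})$.
Moreover $\lmix \geq \Lambda_{f'}-\log\#\cG$.
By Lemma \ref{lem5} and Markov's inequality, there is $u'=o(\sqrt{x})$ with $P_G(\lmix<\Lambda_G-u') \to 0$.
Finally, by (\ref{anti}),
$$P_G(\Lambda_G \geq y-u,\ \lmix<y+u) \leq P_G(y-u \leq \Lambda_G \leq y+u+u')+o(1) \to 0.$$
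\wbox

\section{Proof of Theorem \ref{thm4}}

Let $x=\log T$ and $u=x^{1/4}$.
We begin with an upper bound on power, using the disjoint windows of \cite{HHCC}.
Let $P_0$ make all means zero, let $K=\lfloor T/(2h)\rfloor$ and let $t_k=(2k-1)h$ for $1 \leq k \leq K$.
Under $P_k$, draw $\mu^n$ i.i.d.\ from $G$.
Give sequence $n$ mean $-\mu^n/\sqrt{2h}$ on $(t_k-h,t_k]$, mean $\mu^n/\sqrt{2h}$ on $(t_k,t_k+h]$, and mean zero elsewhere.
This distribution of the means belongs to $\Omega(G,h)$.
By the symmetry of $G$, the likelihood ratios $\mathcal{L}_k=dP_k/dP_0$ equal $\exp[\Lambda_G(\bp_{t_kh})]$, and they are i.i.d.\ under $P_0$.

Let $\pi'=P_1(\mathcal{L}_1>Ke^{-u})$.
Under $P_0$, the average of $\mathcal{L}_k\one\{\mathcal{L}_k \leq Ke^{-u}\}$ over $k$ has mean $1-\pi'$ and variance at most $e^{-u}$.
Hence every level $\alpha_0$ test satisfies
\begin{equation} \label{upper}
\frac1K\sum_{k=1}^KE_k\psi \leq \pi'+\alpha_0(1-\pi')+e^{-u/2}=\alpha_0+(1-\alpha_0)\pi'+o(1).
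\end{equation}

\medskip
{\sc Proof of Theorem} \ref{thm4}(a).
Take $h=1$, and let $G^1,\ldots,G^J$ be the mixing distributions in the proof of Theorem \ref{thm3}(a).
The argument for (\ref{upper}) also applies when $G$ is first drawn uniformly from these, with $\bar\Lambda$ in place of $\Lambda_G$.
So for every level $\alpha_0$ test,
$$\min_i\beta(\psi;G^i,1) \leq \alpha_0+(1-\alpha_0)\bar P(\bar\Lambda \geq x-2u)+o(1).$$
An oracle who knows $G^i$ can reject when $\Lambda_{G^i}(\bp_{t1}) \geq x+2u$ for some $t$, and otherwise with probability $\alpha_0-e^{-2u}$.
This test has level $\alpha_0$, so
$$\beta^*(G^i,1) \geq \alpha_0+(1-\alpha_0)P_{G^i}(\Lambda_{G^i} \geq x+2u)-o(1).$$
By (\ref{gap}), $R^{\rm cp} \geq (1-\alpha_0)[2\Phi(B/(4\sqrt{x}))-1]-o(1)$, with $B$ as in the proof of Theorem \ref{thm3}(a).
The constant test $\psi=\alpha_0$ shows that $R^{\rm cp} \leq 1-\alpha_0$.
Both claims follow.
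\wbox

\medskip
{\sc Proof of Theorem} \ref{thm4}(b).
Consider any sequences of $G$, $h \leq T^{\vartheta}$ and $\Pi \in \Omega(G,h)$.
Let $y=\log(T/h) \in [(1-\vartheta)x,x]$.
Since $\log K=y+O(1)$, (\ref{anti}) gives $\pi'=\pi(G,h)+o(1)$.
By (\ref{upper}),
$$\beta^*(G,h) \leq \alpha_0+(1-\alpha_0)\pi(G,h)+o(1).$$

Let $\tau$ be the change-point in the definition of $\Pi$.
If $h \leq 2q$, take $(t,g)=(\tau,h) \in {\cal A}_0$.
Otherwise choose $j$ with $2^jq<h \leq 2^{j+1}q$, let $t$ be a multiple of $2^j$ nearest to $\tau$, and let $g=(\lfloor h/2^j\rfloor-1)2^j$.
Then $(t,g) \in {\cal A}_j$ and $(t-g,t+g] \subset (\tau-h,\tau+h]$.
In both cases $\bp_{tg}$ has law $P_{G_\sigma}$, where
$$\sigma=\sqrt{g/h}\,(1-|t-\tau|/g) \geq 1-3/q \geq 1-x^{-10}.$$
The critical value of this window in (\ref{scan}) is at most $y+u$ for large $T$.
By Lemma \ref{lem6}, the scan rejects with probability at least $\pi(G,h)-o(1)$.

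By (\ref{typeI}), the scan still has level $\alpha_0$ if we also reject with an independent probability $\alpha_0-C/\log T$.
The resulting test does not depend on $G$ or $h$, and its guaranteed power is at least $\alpha_0+(1-\alpha_0)\pi(G,h)-o(1)$.
This proves the formula for $\beta^*(G,h)$ and shows that $R^{\rm cp} \to 0$.
\wbox

\end{document}
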